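# Sharp global convergence properties of spectral barriers for nonlinear symmetric cone programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Any scalar barrier kernel $\phi$, applied to eigenvalues, yields an interior point method for nonlinear symmetric cone programming. The known global convergence theorem gives the same guarantee for the logarithmic, power and entropy kernels. We show that the guarantee depends on the kernel, and we determine the exact thresholds for constraints with locally Lipschitz derivatives.

Limit points satisfying the error bound condition are always KKT points if, and only if, $\sqrt{s}\,\phi'(s)$ is bounded near zero. This excludes the logarithm. Under an error bound with exponent $\gamma\in(1/2,1]$, limit points are always B-stationary if, and only if, $s^{1-1/(2\gamma)}\phi'(s)$ is bounded near zero. For analytic constraints, the entropy kernel yields KKT points as soon as Guignard's condition and Clarke regularity hold near the limit. Under these hypotheses the logarithmic barrier, every power barrier and the augmented Lagrangian method can fail.

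We also show that the iterates can be computed in two settings: by penalization, for the results under an error bound, and by gradient descent, for compact feasible sets without equality constraints that satisfy a first-order condition at the boundary.

**Key words:** Nonlinear symmetric cone optimization, interior point methods, spectral barriers, constraint qualifications, global convergence.

## 1 Introduction

Symmetric cones include the nonnegative orthant, the second-order cone, the semidefinite cone and their products. Their elements have real eigenvalues, so a convex function $\phi$ on the half-line induces a *spectral barrier* $\Phi(z)=\sum_i\phi(\lambda_i(z))$. The usual kernels are the logarithm $-\log s$, the powers $-s^q/q$ with $0<q<1$, and the entropy $s\log s-s$. Their central paths for linear problems were studied by Ramírez and Sossa [17].

For nonlinear problems, Andreani, Haeser, Ramos, Santos, Secchin and Serranoni [1] proved the following. If $s\phi'(s)$ is bounded below near zero, the limit points of the interior point method satisfy the complementary approximate KKT (CAKKT) condition, a notion that originates in [4]. A *strict* constraint qualification [3] is then needed to conclude that they are KKT points. A long line of work has sought to weaken this last hypothesis. For augmented Lagrangian methods in nonlinear programming it has been reduced to the error bound condition [2, 15]. No constraint qualification can be weaker than Guignard's.

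We ask how far an interior point method can go in this direction. The answer is governed by the growth of $\phi'$. Say that $\phi$ has *order* $\beta$ if $s^\beta\phi'(s)$ is bounded below near zero. The logarithm has order $1$, the power $-s^q/q$ has order $1-q$, and the entropy has every positive order. For constraints with locally Lipschitz derivatives, we prove the following classification (Theorem 6.1).

| Hypothesis at the limit point | Conclusion | Always valid if, and only if, $\phi$ has |
|---|---|---|
| None | CAKKT | order $1$ |
| Epi-Lipschitzian feasible set, feasible iterates | Clarke stationarity | order $1/2$ |
| Error bound condition | KKT | order $1/2$ |
| Error bound with exponent $\gamma\in(1/2,1]$ | B-stationarity | order $1-1/(2\gamma)$ |
| Analytic constraints, with Guignard's condition and Clarke regularity nearby | KKT | every positive order |

Sufficiency in the first row is essentially the theorem of [1]. The hypothesis in the last row is strictly weaker than requiring the regularity condition of [1] near the limit. It is also minimal, in the sense of Theorem 6.2.

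The difference is visible in two variables. In Example 6.3 the objective is linear, the feasible set is a convex body described by polynomials, and Guignard's condition holds everywhere. Local minimizers of the logarithmic barrier and of the augmented Lagrangian converge to a nonstationary point. The entropy barrier, minimized by gradient descent, leads to the solution from every strictly feasible starting point.

Several earlier results are close to ours. Lasserre [16] showed that the logarithmic barrier tolerates a nonconvex description of a convex set, provided that every active constraint has a nonzero gradient. Basu and Mohammad-Nezhad [7] identify limits of logarithmic central paths of polynomial problems with stratified critical points. Penalty-barrier methods and the complexity of barrier methods are studied in [9, 14]. Clarke stationarity on epi-Lipschitzian sets is known for direct search [5]. The relevance of exponents above $1/2$ to the existence of multipliers appears in the theory of lower-order penalties [19]. Our proofs use Glaeser's argument for bounding the derivative of a nonnegative function [12], a standard bisection of chords, and the Łojasiewicz inequality.

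Section 2 collects the tools. Section 3 introduces sequential conditions with fractional complementarity and proves that they imply stationarity. Sections 4 and 5 treat the algorithms, Section 6 proves sharpness, and Section 7 concludes.

**Summary of contributions:**

- We determine which spectral barriers inherit the guarantee known for augmented Lagrangian methods under the error bound condition, and we find the threshold for every exponent $\gamma\in(1/2,1]$.
- For analytic constraints with a Clarke regular feasible set, we show that limit points of the entropy method are B-stationary, however the set is described.
- We prove that the subproblems can be solved by standard methods in the settings of Theorems 4.2 and 5.1. For the last row of the table with general equality constraints, we do not provide such an inner solver.

**Notation:** Norms are Euclidean. The derivative of a map $J$ is $DJ$, and $DJ^T$ is its adjoint. The polar of a cone $S$ is $S^\circ$. The letter $M$ denotes a constant, independent of the iteration, whose value may change from line to line.

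## 2 Preliminaries

Let $\mathcal V$ be a Euclidean Jordan algebra of rank $r$, with product $\circ$, trace inner product and cone of squares $\mathcal K$. We use the following facts [6, 11].

Each $z\in\mathcal V$ can be written as $z=\sum_{i=1}^r z_ic_i$, where the $z_i$ are its eigenvalues and $\{c_i\}\subset\mathcal K$ is a Jordan frame. Frames are orthonormal and form a compact set. The ordered eigenvalues are Lipschitz functions of $z$. The cone $\mathcal K$ is self-dual and consists of the elements with nonnegative eigenvalues. For $z\in\mathcal K$ we put $z^\beta=\sum_i z_i^\beta c_i$. If $\sigma,z\in\mathcal K$, then $\sigma\circ z=0$ is equivalent to $\langle\sigma,z\rangle=0$, and in that case $\sigma$ and $z$ share a frame.

**Definition 2.1.** A *kernel* is a lower semicontinuous convex function $\phi$ with $(0,\infty)\subset\operatorname{dom}\phi\subset[0,\infty)$, which is $C^2$ on $(0,\infty)$ and satisfies $\phi''>0$ and $\phi'(0^+)=-\infty$. We write $\psi=-\phi'$, a decreasing function. The kernel has *order* $\beta\in(0,1]$ if $s^\beta\psi(s)$ is bounded above on $(0,1]$.

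This is the class of kernels used in [1, 17]. A kernel of order $\beta$ also has every larger order. If $\beta<1$, it is finite and continuous on $[0,\infty)$. The function $\Phi(z)=\sum_i\phi(z_i)$ is convex and $C^1$ on $\operatorname{int}\mathcal K$, with
$$\nabla\Phi(z)=\sum_i\phi'(z_i)c_i .$$
The same gradient formula holds on all of $\mathcal V$ when $\phi$ is replaced by a $C^1$ function on $\mathbb R$.

For a closed set $F\subset\mathbb R^n$ and $x\in F$, let $T(x)$ be the tangent cone and $T_C(x)\subset T(x)$ the Clarke tangent cone. The set is *Clarke regular* at $x$ if $T_C(x)=T(x)$. Equivalently, the map $T(\cdot)^\circ$ is outer semicontinuous at $x$ relative to $F$ [18, Chapter 6].

A vector $d$ is *hypertangent* at $x$ if $y+sd'\in F$ for all $y\in F$ near $x$, all $d'$ near $d$ and all small $s\ge0$. The set is *epi-Lipschitzian* at $x$ if a hypertangent vector exists. The hypertangent vectors then form the interior of $T_C(x)$ [8, Theorem 2.4.8]. Convex bodies are both Clarke regular and epi-Lipschitzian.

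We call *tame* the globally subanalytic sets and maps. They include semialgebraic maps and restrictions of analytic maps to compact balls, and they are stable under first-order definitions.

**Proposition 2.1** (Łojasiewicz inequality, see [10])**.** *Let $a,b$ be nonnegative continuous tame functions on a compact set, with $a=0$ wherever $b=0$. Then $a\le Cb^\theta$ for some $C>0$ and $\theta\in(0,1]$.*

## 3 Optimality conditions

We consider the problem
$$\text{Minimize } f(x)\quad\text{subject to}\quad G(x)\in\mathcal K,\quad h(x)=0. \tag{NSCP}$$
Throughout the paper, $f\colon\mathbb R^n\to\mathbb R$ is $C^1$, and $g=(h,G)\colon\mathbb R^n\to\mathbb R^\ell\times\mathcal V$ has a locally Lipschitz derivative. On any fixed ball there is thus a constant $L$ such that $g$ is $L$-Lipschitz and
$$\|g(y)-g(x)-Dg(x)(y-x)\|\le L\|y-x\|^2. \tag{1}$$

Let $F$ be the feasible set and $\operatorname{res}(x)=\operatorname{dist}(g(x),\{0\}\times\mathcal K)$. For $x\in F$, define the convex cone
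$$H(x)=\{Dh(x)^T\lambda-DG(x)^T\sigma:\ \lambda\in\mathbb R^\ell,\ \sigma\in\mathcal K,\ \sigma\circ G(x)=0\}.$$
We have $H(x)\subset T(x)^\circ\subset T_C(x)^\circ$. The point $x$ is *KKT*, *B-stationary* or *Clarke stationary* if $-\nabla f(x)$ belongs to the first, second or third of these cones, respectively. *Guignard's condition* is the equality $H(x)=T(x)^\circ$.

An *error bound with exponent* $\gamma$ holds at $\bar x\in F$ if, for some $\kappa$,
$$\operatorname{dist}(x,F)\le\kappa\operatorname{res}(x)^\gamma\quad\text{for all } x \text{ near }\bar x. \tag{2}$$
The case $\gamma=1$ is the *error bound condition*, which implies Guignard's condition [13].

Following [1], a feasible point $\bar x$ is CAKKT if there are $x^k\to\bar x$, $\lambda^k$ and $\sigma^k\in\mathcal K$ satisfying (3) below, with $\sigma^k\circ G(x^k)\to0$ and $\lambda^k_jh_j(x^k)\to0$ for every $j$. We strengthen this by placing a fractional power inside the Jordan product.

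**Definition 3.1.** Let $\beta,\eta\in(0,1]$. A sequence $x^k\to\bar x$ is a *$(\beta,\eta)$-sequence* if there are $\lambda^k\in\mathbb R^\ell$, numbers $\delta_k\to0$, and elements $z^k=\sum_iz_i^kc_i^k$ and $\sigma^k=\sum_i\sigma_i^kc_i^k$ of $\mathcal K$ with a common frame, such that
$$\nabla f(x^k)+Dh(x^k)^T\lambda^k-DG(x^k)^T\sigma^k\to0, \tag{3}$$
$$\sigma^k\circ(z^k)^\beta\to0, \tag{4}$$
$$\|(h(x^k),G(x^k)-z^k)\|\le\delta_k,\qquad \|(\lambda^k,\sigma^k)\|\,\delta_k^\eta\to0. \tag{5}$$
The sequence is *exact* if $\delta_k=0$ for all $k$.

Condition (4) says that $\sigma_i^k(z_i^k)^\beta\to0$ for each $i$. Since $z^k\to G(\bar x)$, the definition becomes weaker as the exponents increase, and $\bar x$ is always a feasible CAKKT point.

At a KKT point, the constant sequence satisfies the definition for all exponents. Without a constraint qualification, however, the condition need not hold at a minimizer. For instance, no $(1/2,1/2)$-sequence converges to the solution of $\min\{x:x^3\ge0\}$.

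To derive stationarity, we test (3) against directions that violate each linearized constraint by at most a power of its slack.

**Lemma 3.1.** *Consider a $(\beta,\eta)$-sequence and a bounded sequence $\{\xi^k\}$ such that, for all $i$ and all large $k$,*
$$\|Dh(x^k)\xi^k\|\le M\delta_k^\eta,\qquad \langle DG(x^k)\xi^k,c_i^k\rangle\ge-M\big((z_i^k)^\beta+\delta_k^\eta\big).$$
*Then $\liminf_k\langle\nabla f(\bar x),\xi^k\rangle\ge0$.*

*Proof.* By (3),
$$\langle\nabla f(\bar x),\xi^k\rangle=-\langle\lambda^k,Dh(x^k)\xi^k\rangle+\sum_i\sigma_i^k\langle DG(x^k)\xi^k,c_i^k\rangle+o(1).$$
Now apply (4) and (5). ∎

From now on we omit the index $k$ inside proofs when no confusion can arise. Since $\langle G(y),c_i\rangle\ge0$ for $y\in F$ and $\langle G(x),c_i\rangle\le z_i+\delta$, inequality (1) gives, for bounded $\xi$ and $s>0$,
$$\langle DG(x)\xi,c_i\rangle\ge-\frac{z_i+\delta+L\operatorname{dist}(x+s\xi,F)}{s}-Ls\|\xi\|^2. \tag{6}$$

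**Theorem 3.1.** *If $F$ is epi-Lipschitzian at $\bar x$ and $\bar x$ is the limit of an exact $(1/2,\eta)$-sequence, then $\bar x$ is Clarke stationary.*

*Proof.* Let $d$ be hypertangent at $\bar x$. There is $\bar s>0$ such that $x^k+sd\in F$ for $s\in[0,\bar s]$ and all large $k$. In particular, $Dh(x^k)d=0$.

Use (6) with $\xi=d$ and $s=\min\{\bar s,\sqrt{z_i}\}$, letting $s\downarrow0$ if $z_i=0$. As $z_i$ is bounded, we obtain $\langle DG(x)d,c_i\rangle\ge-M\sqrt{z_i}$. Lemma 3.1 gives $\langle\nabla f(\bar x),d\rangle\ge0$, and the hypertangent vectors are dense in $T_C(\bar x)$. ∎

Under an error bound, $F$ may contain no segment. The next lemma provides a substitute.

**Lemma 3.2.** *Suppose that (2) holds with $\gamma\in(1/2,1]$, and let $\alpha=2\gamma-1$. There is a constant $C$ with the following property. For distinct $p,q\in F$ near $\bar x$, put $s_j=2^{-j}\|q-p\|$. Then there are vectors $u_j$, with $u_0=(q-p)/s_0$, such that*
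$$p+s_ju_j\in F,\qquad\|u_j\|\le2,\qquad\|u_m-u_j\|\le Cs_j^\alpha\quad(m\ge j).$$

*Proof.* Let $C=2\kappa L^\gamma/(1-2^{-\alpha})$. Take $p,q$ so close to $\bar x$ that $Cs_0^\alpha\le1$ and (2) holds within distance $s_0$ of $p$.

Suppose that $u_0,\dots,u_j$ have been constructed. The point $p+s_{j+1}u_j$ is the midpoint of two feasible points, each at distance at most $s_j$ from it. By (1) and the convexity of $\{0\}\times\mathcal K$, its residual is at most $Ls_j^2$. By (2), it is within $\kappa L^\gamma s_j^{1+\alpha}$ of a feasible point, which we write as $p+s_{j+1}u_{j+1}$. Thus
$$\|u_{j+1}-u_j\|\le2\kappa L^\gamma s_j^\alpha .$$
Summing these inequalities gives $\|u_{j+1}\|\le1+Cs_0^\alpha\le2$, as well as the last assertion. ∎

**Theorem 3.2.** *Suppose that (2) holds with $\gamma\in(1/2,1]$, and let $\beta=1-1/(2\gamma)$. If $\bar x$ is the limit of a $(\beta,1/2)$-sequence, then $\bar x$ is B-stationary. If $\gamma=1$, it is a KKT point.*

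*Proof.* Let $\alpha=2\gamma-1$, so that $\beta=\alpha/(1+\alpha)$. Enlarging $\delta_k$ slightly, we may assume that $\delta_k>0$.

Fix $q\in F\setminus\{\bar x\}$ close to $\bar x$. Let $p$ be a nearest feasible point to $x=x^k$, and apply Lemma 3.2 to $p$ and $q$. Note that $s_0\to\|q-\bar x\|\in(0,1)$. For large $k$, choose $m$ with $s_m\le\sqrt\delta<2s_m$. Then $\|p-x\|\le\kappa\delta^\gamma\le4\kappa s_m^{1+\alpha}$. Define
$$\xi=u_m+(p-x)/s_m .$$
We have $x+s_m\xi\in F$ and, for $j\le m$,
$$\|\xi-u_j\|\le(C+4\kappa)s_j^\alpha,\qquad\operatorname{dist}(x+s_j\xi,F)\le(C+8\kappa)s_j^{1+\alpha}. \tag{7}$$
From $h(x+s_m\xi)=0$ and (1) we get $\|Dh(x)\xi\|\le M\sqrt\delta$. From (6) with $s=s_m$ and with $s=s_j$, we get
$$\langle DG(x)\xi,c_i\rangle\ge-\frac{z_i}{s_m}-M\sqrt\delta,\qquad
\langle DG(x)\xi,c_i\rangle\ge-\frac{z_i}{s_j}-Ms_j^\alpha\quad(j\le m).$$

We now choose the scale separately for each eigenvalue. Put $a=z_i^{1/(1+\alpha)}$, so that $a^\alpha=z_i^\beta$.

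- If $a\le s_m$, the first bound is at least $-a^\alpha-M\sqrt\delta$.
- If $s_m<a\le s_0$, choose $j\le m$ with $s_j\le a\le2s_j$. The second bound is at least $-Ma^\alpha$.
- If $a>s_0$, take $j=0$. The second bound is again at least $-Ma^\alpha$, because $a/s_0$ is bounded for fixed $q$.

Hence Lemma 3.1 applies. Together with (7) for $j=0$, it yields
$$\langle\nabla f(\bar x),q-\bar x\rangle\ge-(C+4\kappa)\|\nabla f(\bar x)\|\,\|q-\bar x\|^{1+\alpha}.$$
This holds for all feasible $q$ near $\bar x$, so $\bar x$ is B-stationary. For $\gamma=1$, Guignard's condition holds and $\bar x$ is a KKT point. ∎

For analytic constraints no error bound needs to be assumed. The difficulty is that the multipliers may diverge at different speeds and cancel each other. We deal with them one at a time, from the largest to the smallest.

**Theorem 3.3.** *Let $g$ be analytic or semialgebraic. Assume that one of the following holds in a neighborhood of $\bar x\in F$:*

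*(i) $F$ is Clarke regular at each of its points;*

*(ii) the graph of $H$ is closed.*

*Then there is $\beta\in(0,1]$, independent of $f$, with the following property. If $\bar x$ is the limit of a $(\beta,\beta)$-sequence, then $\bar x$ is B-stationary in case (i) and a KKT point in case (ii).*

*Proof.* Put $N(x)=T(x)^\circ$ in case (i) and $N(x)=H(x)$ in case (ii). In both cases $N(x)$ is a convex cone containing $H(x)$. For a small closed ball $X$ centered at $\bar x$, the set
$$\Gamma=\{(x,u):x\in F\cap X,\ u\in N(x)\}$$
is closed and tame. Let $\Delta(x,u)=\operatorname{dist}((x,u),\Gamma)$. Since $N(x)$ is a cone,
$$\Delta(x,tu)\le t\,\Delta(x,u)\qquad(t\ge1). \tag{8}$$

By Proposition 2.1, there are $C$ and $\theta\in(0,1]$ such that $\Delta(x,0)\le C\operatorname{res}(x)^\theta$ on $X$, and
$$\Delta\big(x,\,u+Dh(x)^T\lambda-DG(x)^T\sigma\big)\le C\big(\Delta(x,u)+|\langle\sigma,G(x)\rangle|\big)^\theta \tag{9}$$
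whenever $x\in X$, $\|u\|\le1$, $\sigma\in\mathcal K$ and $\|(\lambda,\sigma)\|\le1$. Indeed, if the right side of (9) vanishes, then $x$ is feasible and the vector on the left lies in $N(x)+H(x)=N(x)$.

Define
$$n_{r+1}=0,\qquad n_j=(n_{j+1}+1)/\theta\quad(0\le j\le r),\qquad\beta=\theta/n_0 .$$
Then $\beta\le1$ and $0\le n_j\le1/\beta$ for all $j$.

Consider a $(\beta,\beta)$-sequence. Order each frame so that $\sigma_1\ge\dots\ge\sigma_r$, and set $\sigma_0=\|(\lambda,\sigma)\|$ and $\sigma_{r+1}=0$. Define the partial sums
$$v_0=0,\qquad v_1=Dh(x)^T\lambda,\qquad v_{j+1}=v_j-\sigma_jDG(x)^Tc_j\quad(1\le j\le r).$$
By (3), $v_{r+1}\to-\nabla f(\bar x)$. For $j\ge1$ we have $v_j=v_{r+1}+\sum_{i=j}^r\sigma_iDG(x)^Tc_i$. Hence there is a constant $M_0\ge1$ such that
$$\|v_j\|\le S_j:=M_0\max\{1,\sigma_j\}\qquad(0\le j\le r+1).$$
The numbers $S_j$ are nonincreasing in $j$. We claim that, as $k\to\infty$,
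$$E_j:=\Delta(x,v_j/S_j)=o(S_j^{-n_j}). \tag{10}$$

By (5) and $\delta\to0$, we have $\delta=o(S_0^{-1/\beta})$. Thus $E_0\le C\delta^\theta=o(S_0^{-n_0})$, which is the case $j=0$.

Assume (10) for some $j\le r$. Apply (9) with $u=v_j/S_j$, taking as multipliers $(\lambda/S_0,0)$ if $j=0$ and $(0,\sigma_jc_j/S_j)$ if $j\ge1$. The complementarity term in (9) is zero for $j=0$. For $j\ge1$ it is at most
$$\min\{1,\sigma_j\}(z_j+\delta)=o(S_j^{-1/\beta}).$$
To verify this estimate, note that $\delta=o(S_j^{-1/\beta})$ because $S_j\le S_0$. If $\sigma_j\ge1$, use (4) and $z_j=(\sigma_jz_j^\beta)^{1/\beta}\sigma_j^{-1/\beta}$. If $\sigma_j<1$, use $S_j=M_0$ and $\sigma_jz_j\to0$.

It follows that $\Delta(x,v_{j+1}/S_j)=o(S_j^{-\theta n_j})$. By (8) and $1\le S_{j+1}\le S_j$,
$$E_{j+1}=o(S_j^{1-\theta n_j})=o(S_j^{-n_{j+1}})=o(S_{j+1}^{-n_{j+1}}).$$
This proves (10). For $j=r+1$ it reads $\Delta(x^k,v^k_{r+1}/M_0)\to0$. Since $\Gamma$ is closed, $-\nabla f(\bar x)\in N(\bar x)$. ∎

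## 4 Global convergence of an interior point method

As in [1], we introduce a slack variable and consider the subproblem
$$\text{Minimize } f(x)+\mu\Phi(z)\quad\text{subject to}\quad R(x,z):=(h(x),\,G(x)-z)=0. \tag{11}$$

---

**Algorithm 1.** Interior point method with kernel $\phi$.

Choose positive sequences $\mu_k\to0$ and $\varepsilon_k\to0$. For every $k$, find $x^k\in\mathbb R^n$, $z^k\in\operatorname{int}\mathcal K$ and $(\lambda^k,\Lambda^k)\in\mathbb R^\ell\times\mathcal V$ such that
$$\|\nabla f(x^k)+Dh(x^k)^T\lambda^k+DG(x^k)^T\Lambda^k\|\le\varepsilon_k,\qquad\|\mu_k\nabla\Phi(z^k)-\Lambda^k\|\le\varepsilon_k, \tag{12}$$
and such that $\delta_k=\|R(x^k,z^k)\|$ either is zero or satisfies
$$\delta_k\le\varepsilon_k,\qquad\|(\lambda^k,\Lambda^k)\|\le\varepsilon_k\psi(\delta_k). \tag{13}$$

---

This is the framework of [1, Algorithm 2], with the complementarity test for the equations adapted to the kernel. For the logarithm, (13) requires $\|(\lambda^k,\Lambda^k)\|\delta_k\le\varepsilon_k$, a normwise form of the test in [1].

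We say that the iterates are *feasible* if $\delta_k=0$ for all $k$, in which case the two tests coincide. Without equality constraints, feasible iterates are the approximate stationary points of the classical barrier function
$$B_\mu(x)=f(x)+\mu\Phi(G(x)).$$

**Theorem 4.1.** *Let $\bar x$ be a limit point of a sequence generated by Algorithm 1. If $\phi$ has order $\beta$, then $\bar x$ is the limit of a $(\beta,\beta)$-sequence, which is exact when the iterates are feasible. Consequently:*

*(a) If $\phi$ has order $1$, then $\bar x$ is a CAKKT point.*

*(b) If $\phi$ has order $1/2$, the iterates are feasible and $F$ is epi-Lipschitzian at $\bar x$, then $\bar x$ is Clarke stationary.*

*(c) If $\phi$ has order $1-1/(2\gamma)$ and (2) holds with $\gamma\in(1/2,1]$, then $\bar x$ is B-stationary. For $\gamma=1$ it is a KKT point.*

*(d) If $\phi$ has every positive order, $g$ is analytic or semialgebraic, and $F$ is Clarke regular near $\bar x$, then $\bar x$ is B-stationary. It is a KKT point if Guignard's condition holds at $\bar x$.*

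*Proof.* Pass to a subsequence with $x^k\to\bar x$. Then $z^k\to G(\bar x)$. Write $z^k=\sum_iz_i^kc_i^k$ and set
$$\sigma^k=\mu_k\sum_i\max\{\psi(z_i^k),0\}\,c_i^k\in\mathcal K. \tag{14}$$
Since $\psi$ is bounded below on bounded sets, $\sigma^k+\mu_k\nabla\Phi(z^k)\to0$. By (12), $\sigma^k+\Lambda^k\to0$ and (3) holds.

The order of $\phi$ gives $\sigma_i^k(z_i^k)^\beta\le M\mu_k$. Combined with (13), it also gives $\|(\lambda^k,\Lambda^k)\|\delta_k^\beta\le M\varepsilon_k$. Thus (4) and (5) hold.

Item (a) is now immediate. Items (b), (c) and (d) follow from Theorems 3.1, 3.2 and 3.3, using $1-1/(2\gamma)\le1/2$ for (c). ∎

When $\phi(0)$ is finite, subproblem (11) makes sense even if there is no strictly feasible point. Its local minimizers then have the same limiting behavior.

**Proposition 4.1.** *Let $\phi$ have order $\beta<1$ and let $\mu_k\to0$. Suppose that $x^k\to\bar x$, where $x^k$ is a local minimizer of $B_{\mu_k}$ on $F$ at which Guignard's condition holds. Then $\{x^k\}$ is an exact $(\beta,\beta)$-sequence.*

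*Proof.* Fix $k$. Choose $a>0$ such that $\phi$ decreases on $[0,a]$ and every positive eigenvalue of $G(x^k)$ exceeds $2a$. Let $\tilde\phi\in C^1(\mathbb R)$ equal $\phi(0)$ on $(-\infty,a]$ and $\phi$ on $[2a,\infty)$, and let $\tilde\Phi$ be its spectral function.

On $F$ near $x^k$ we have $\tilde\Phi(G(x))\ge\Phi(G(x))$, with equality at $x^k$. Hence $x^k$ locally minimizes the $C^1$ function $f+\mu_k\tilde\Phi(G(\cdot))$ on $F$. Guignard's condition provides KKT multipliers $(\lambda^k,\nu^k)$ for this function.

Write $z^k=G(x^k)=\sum_iz_i^kc_i^k$ in a frame shared with $\nu^k$, and put
$$\sigma^k=\nu^k+\mu_k\sum_{i:\,z_i^k>0}\max\{\psi(z_i^k),0\}\,c_i^k .$$
Since $\nu^k\circ(z^k)^\beta=0$, conditions (3) and (4) follow as in Theorem 4.1. ∎

A finite barrier raises a practical concern, because a descent method might stall at the boundary before (12) is reached. We now exclude this for problems without equality constraints. For $x\in F$, let $c_0(x)$ be the sum of the idempotents associated with the zero eigenvalues of $G(x)$. It does not depend on the frame.

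**Assumption 4.1.** For each $x\in F$ with $G(x)\notin\operatorname{int}\mathcal K$, there is $d\in T_C(x)$ such that $\langle DG(x)d,c_0(x)\rangle>0$.

This asks that just one zero eigenvalue can grow at first order along $F$, whereas Robinson's condition asks that all of them can. It holds at $x$ in each of the following cases:

- $F$ is epi-Lipschitzian at $x$ and $H(x)\ne\{0\}$.
- $F$ is Clarke regular at $x$, Guignard's condition holds, and $T(x)$ is not a linear subspace.

Indeed, take $d\in\operatorname{int}T_C(x)$ in the first case. In the second case, take $d\in T(x)=H(x)^\circ$ with $-d\notin T(x)$. Either way, there is $\sigma\in\mathcal K$ with $\sigma\circ G(x)=0$ and $\langle DG(x)d,\sigma\rangle>0$. For small $t>0$, the element $c_0(x)-t\sigma$ lies in $\mathcal K$ and is complementary to $G(x)$. Therefore $\langle DG(x)d,c_0(x)\rangle\ge t\langle DG(x)d,\sigma\rangle>0$.

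By the *gradient method* we mean the iteration $y_{j+1}=y_j-t_j\nabla B_\mu(y_j)$, where $t_j$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $G(y_{j+1})\in\operatorname{int}\mathcal K$ and
$$B_\mu(y_{j+1})\le B_\mu(y_j)-\tfrac12\|\nabla B_\mu(y_j)\|\,\|y_{j+1}-y_j\|. \tag{15}$$

**Theorem 4.2.** *Suppose that there are no equality constraints, $F$ is compact, and Assumption 4.1 holds. Suppose also that one of the following holds:*

*(i) $F$ is everywhere epi-Lipschitzian, and $\phi$ has order $1/2$;*

*(ii) an error bound with exponent $\gamma\in(1/2,1]$ holds at every point of $F$, and $\phi$ has order $1-1/(2\gamma)$;*

*(iii) $G$ is analytic or semialgebraic, $F$ is everywhere Clarke regular, and $\phi$ has every positive order.*

*Then, for all $\mu,\varepsilon>0$, the gradient method started at any strictly feasible point reaches $\|\nabla B_\mu(y_j)\|\le\varepsilon$ in finitely many steps. It therefore produces feasible iterates for Algorithm 1.*

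*Proof.* Suppose that $\|\nabla B_\mu(y_j)\|>\varepsilon$ for all $j$. The function $B_\mu$ is continuous on the compact set $F$. By (15), the sequence $\{y_j\}$ has finite length, so it converges to some $\hat x\in F$.

If $G(\hat x)\in\operatorname{int}\mathcal K$, then $B_\mu$ is $C^1$ near $\hat x$ with nonzero gradient. The accepted steps are then bounded away from zero, which contradicts convergence. Hence $G(\hat x)$ has a zero eigenvalue, and $y_j\neq\hat x$ for all $j$.

The kernel is Lipschitz near each positive eigenvalue of $G(\hat x)$, and $\phi(s)\le\phi(0)$ for small $s$. Consequently,
$$B_\mu(y_j)-B_\mu(\hat x)\le M\|y_j-\hat x\|.$$
On the other hand, summing (15) gives
$$B_\mu(y_j)-B_\mu(\hat x)\ge\tfrac12\inf_{l\ge j}\|\nabla B_\mu(y_l)\|\,\|y_j-\hat x\|.$$
Thus $\nabla B_\mu(y_j)$ is bounded along a subsequence.

Along this subsequence write $G(y_j)=\sum_iz_i^jc_i^j$. Refining it, we may assume that the eigenvalues and frames converge. Let $I$ be the set of indices with $z_i^j\to0$. Then $\sum_{i\in I}\psi(z_i^j)DG(y_j)^Tc_i^j$ is bounded, while $m_j=\min_{i\in I}\psi(z_i^j)\to\infty$. Define
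$$\sigma^j=\sum_{i\in I}\Big(\frac{\psi(z_i^j)}{m_j}-1\Big)c_i^j\in\mathcal K,\qquad a=DG(\hat x)^Tc_0(\hat x).$$
We have $DG(y_j)^T\sigma^j\to-a$. Moreover, $\sigma^j_i(z_i^j)^\beta\le M/m_j\to0$ for every order $\beta$ of $\phi$.

So the subsequence is an exact $(\beta,\beta)$-sequence for the objective $x\mapsto-\langle a,x\rangle$. By Theorem 3.1, 3.2 or 3.3, $\hat x$ is Clarke stationary for this objective. This means that $\langle a,d\rangle\le0$ for all $d\in T_C(\hat x)$, contrary to Assumption 4.1. ∎

As an application, let $f$ be convex and let $F$ be a convex body. Suppose that $G(x)\in\operatorname{int}\mathcal K$ in the interior of $F$ and that $H(x)\ne\{0\}$ on its boundary. With any kernel of order $1/2$, the method is well defined and its limit points are global minimizers. For scalar inequalities, the boundary hypothesis requires only one nonzero active gradient at each point, whereas [16] requires all of them to be nonzero.

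## 5 Global convergence of a penalized interior point method

With equality constraints, or without strictly feasible points, it is natural to handle the equations in (11) by an augmented Lagrangian. Under an error bound, test (13) can then be dropped. No relation between the barrier and penalty parameters is needed.

---

**Algorithm 2.** Penalized interior point method with kernel $\phi$.

Choose positive sequences $\mu_k\to0$, $\varepsilon_k\to0$ and $\rho_k\to\infty$, and bounded multiplier estimates $\hat y^k\in\mathbb R^\ell\times\mathcal V$. For every $k$, find $(x^k,z^k)\in\mathbb R^n\times\operatorname{int}\mathcal K$ at which the gradient of
$$f(x)+\mu_k\Phi(z)+\langle\hat y^k,R(x,z)\rangle+\frac{\rho_k}2\|R(x,z)\|^2$$
has norm at most $\varepsilon_k$.

---

For fixed $x$, the minimizer in $z$ is unique and interior, and it is found from $r$ scalar equations. Eliminating $z$ leaves an unconstrained $C^1$ function of $x$. The step can therefore be carried out by a descent method whenever that function has bounded sublevel sets.

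**Theorem 5.1.** *Let $\bar x$ be a feasible limit point of Algorithm 2 at which (2) holds with $\gamma\in(1/2,1]$. If $\phi$ has order $\beta=1-1/(2\gamma)$, then $\bar x$ is B-stationary. In particular, if $\phi$ has order $1/2$ and the error bound condition holds, then $\bar x$ is a KKT point.*

*Proof.* Pass to a subsequence converging to $\bar x$. Let $R=R(x,z)$, $\delta=\|R\|$ and $y=(\lambda,\Lambda)=\hat y+\rho R$. Then (12) holds.

We first show that $\delta\to0$. Put $t=\mu/\rho$. By (12),
$$z+t\nabla\Phi(z)=G(x)+O(1/\rho)\to G(\bar x)\in\mathcal K.$$
Hence the numbers $z_i-t\psi(z_i)$ are bounded and have nonnegative limit points.

When $\psi(z_i)<0$, this bounds $z_i$, so $t\psi(z_i)\to0$ along those indices. If $t\psi(z_i)\ge a>0$ along a subsequence, then $z_i\ge a/2$ eventually, so $t\psi(z_i)\le t\psi(a/2)\to0$, a contradiction. Therefore $z\to G(\bar x)$ and $\delta\to0$.

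Define $\sigma$ by (14). As in Theorem 4.1, $\sigma+\Lambda\to0$, and (3) and (4) hold. By Theorem 3.2, it remains to prove that $\|y\|\sqrt\delta\to0$. We may assume that $\delta>0$.

Let $p$ be a nearest feasible point to $x$, and let $W=G(p)-z$. Both $\|p-x\|$ and $\|W\|$ are $O(\delta^\gamma)$. We have
$$(\|y\|-2\|\hat y\|)\,\delta\le\langle y,R\rangle=\langle y,g(x)-g(p)\rangle+\langle\Lambda,W\rangle. \tag{16}$$
By (12), $Dg(x)^Ty$ is bounded. Thus (1) gives
$$\langle y,g(x)-g(p)\rangle\le M\delta^\gamma+M\|y\|\delta^{2\gamma}.$$
Since $G(p)\in\mathcal K$,
$$-\langle W,c_i\rangle\le\min\{z_i,\|W\|\}\le z_i^\beta\|W\|^{1-\beta}.$$
Using (4) and $\gamma(1-\beta)=1/2$, we obtain
$$\langle\Lambda,W\rangle\le\sum_i\sigma_iz_i^\beta\|W\|^{1-\beta}+\|\sigma+\Lambda\|\,\|W\|=o(\sqrt\delta).$$
Because $\gamma>1/2$, inequality (16) now yields $(1-o(1))\|y\|\delta\le o(\sqrt\delta)$, as required. ∎

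## 6 The strength of the convergence results

We first show that no condition on the kernel in Theorem 4.1 can be relaxed. All counterexamples have feasible iterates, so they do not depend on the form of test (13).

**Example 6.1.** Suppose that $\phi$ does not have order $1$. Choose $0<s_k\le2^{-k}$ with $0<s_k\psi(s_k)\to\infty$. Let $\chi\ge0$ be a smooth function supported in $[-1,1]$ and equal to $1$ near $0$. The function
$$\omega(t)=\sum_{k\ge1}s_k\,\chi\big(4k^2(t-1/k)\big)$$
is $C^\infty$, and its summands have disjoint supports. Consider minimizing $x_1$ subject to $(1+x_1)\omega(x_2)\ge0$.

The point $(0,1/k)$ is stationary for $B_{\mu_k}$ with $\mu_k=1/(s_k\psi(s_k))\to0$. Its limit, the origin, is not a CAKKT point. Indeed, along any sequence converging to it, (3) forces $\sigma^k\omega(x_2^k)\to1$, which violates complementarity.

Next suppose that $\phi$ does not have order $1/2$. Choose $s_k\to0$ with $0<\sqrt{s_k}\,\psi(s_k)\to\infty$, and consider minimizing $x$ subject to $x^2\ge0$. The point $\sqrt{s_k}$ is stationary for $B_{\mu_k}$ with $\mu_k=1/(2\sqrt{s_k}\,\psi(s_k))\to0$. Here $F=\mathbb R$, and the limit $0$ is not Clarke stationary.

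The remaining thresholds are attained by a single family.

**Example 6.2.** Let $\gamma\in(1/2,1]$, $\alpha=2\gamma-1$ and $\beta=1-1/(2\gamma)$. Choose $2\le a\le b$ with $a/b=\alpha$, so that $\beta=a/(a+b)$. In the variables $(u,v,w)$, consider
$$\text{Minimize } w\quad\text{subject to}\quad u\ge0,\quad\begin{pmatrix}P&u\\u&Q\end{pmatrix}\succeq0,$$
where $P=w^2+|v|^{2a}$ and $Q=w^2+|v|^{2b}$. For rational $\gamma$ we take $a$ and $b$ to be integers, and the data are polynomial.

The feasible set is $\{0\le u\le U\}$, where $U=\sqrt{PQ}$. It contains the plane $u=0$, so the origin is not B-stationary. Let $\lambda_1\le\lambda_2$ be the eigenvalues of the matrix.

*The error bound holds at the origin with exponent $\gamma$.* Near the origin, $Q\le P\le2Q^\alpha$. If $u<0$, the distance to $F$ is at most $|u|\le\operatorname{res}$. If $u>U$, then $P^{1+\alpha}\le2(PQ)^\alpha\le2u^{2\alpha}$, so $\lambda_2\le P+u\le3u^{2\beta}$. Hence
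$$\operatorname{res}\ge|\lambda_1|=\frac{u^2-U^2}{\lambda_2}\ge\frac{(u-U)u^{1-2\beta}}3\ge\frac{(u-U)^{1/\gamma}}3 .$$
The distance to $F$ is at most $u-U$, so (2) follows.

*Guignard's condition and Clarke regularity hold everywhere.* At feasible points other than the origin, $U>0$. The constraints are affine in $u$ and strictly satisfied at $u=U/2$. Thus Robinson's condition holds there, and it implies both properties.

At the origin, $T=\{u=0\}$, and both $H$ and $T^\circ$ equal the $u$-axis. Nearby normals are multiples of $(1,0,0)$ or $(1,-\nabla U)$. Since $\sqrt P$ and $\sqrt Q$ are locally Lipschitz and vanish at the origin, $\nabla U\to0$. This gives Clarke regularity.

*If $\phi$ does not have order $\beta$, Algorithm 1 can converge to the origin.* Take a small $v>0$ and put $w=v^b$. Then
$$Q=2v^{2b},\qquad v^{2a}\le P\le2v^{2a},\qquad U\le2v^{a+b},$$
and $\psi$ is positive at all arguments below. For $0<u<U$, write $D=\lambda_2-\lambda_1=\sqrt{(P-Q)^2+4u^2}$. We have
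$$\partial_uB_\mu=\mu\Big[\frac{2u}D\big(\psi(\lambda_1)-\psi(\lambda_2)\big)-\psi(u)\Big],\qquad
\partial_wB_\mu=1-2\mu w\big(\psi(\lambda_1)+\psi(\lambda_2)\big).$$
The bracket tends to $-\infty$ as $u\downarrow0$ and to $+\infty$ as $u\uparrow U$. Choose $u$ at which it vanishes, and then choose $\mu$ so that $\partial_wB_\mu=0$.

Since $D/(2u)\ge(P+Q)/(2U)\ge v^{a-b}/4$, we get $\psi(\lambda_1)\ge\psi(U)v^{a-b}/4$. Therefore
$$\mu\psi(\lambda_1)\le\tfrac12v^{-b},\qquad\mu\psi(U)\le2v^{-a}\le4U^{-\beta}. \tag{17}$$

It remains to estimate $\partial_vB_\mu$. If $(p_i,q_i)$ is a unit eigenvector for $\lambda_i$, then
$$0\le\partial_v\lambda_i\le\frac{2b}v\,(Pp_i^2+Qq_i^2).$$
From $(\sqrt P|p_1|-\sqrt Q|q_1|)^2\le\lambda_1\le Q$ we obtain $Pp_1^2\le4Q$. Thus $\partial_v\lambda_1=O(v^{2b-1})$, while $\partial_v\lambda_2=O(v^{2a-1})$. Since $\lambda_2\ge P\ge U$, we have $\psi(\lambda_2)\le\psi(U)$. By (17),
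$$|\partial_vB_\mu|=O(v^{b-1}+v^{a-1})\to0\qquad(v\to0).$$

Finally, $U$ is a continuous function of $v$ that tends to zero with $v$. We can therefore choose $v_k\to0$ along which $U^\beta\psi(U)\to\infty$. By (17), $\mu_k\to0$. The resulting points are feasible iterates of Algorithm 1, and they converge to the origin.

**Theorem 6.1.** *In each of items (a)–(d) of Theorem 4.1, the conclusion holds for all problems and all runs satisfying the other hypotheses if, and only if, the kernel satisfies the stated condition. In (d), the condition is already necessary for polynomial problems in which Guignard's condition and Clarke regularity hold at every feasible point. The condition on the kernel in Theorem 5.1 is also necessary.*

*Proof.* Sufficiency is Theorem 4.1. Necessity follows from Example 6.1 for (a) and (b), and from Example 6.2 for (c).

If $\phi$ lacks some positive order, then it lacks a rational order $\beta\le1/2$. Example 6.2 then gives necessity in (d).

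For Theorem 5.1, keep the points $x^k$ of Example 6.2, take $\hat y^k=0$, and minimize exactly in $z$. For fixed $k$ and $\rho\to\infty$, the minimizer tends to $G(x^k)\in\operatorname{int}\mathcal K$, and the gradient in $x$ tends to $\nabla B_{\mu_k}(x^k)$. So the same points are iterates of Algorithm 2 for sufficiently large $\rho_k$ and suitable $\varepsilon_k\to0$. ∎

We next show that the hypothesis on the constraints in Theorem 3.3(ii) is minimal.

**Theorem 6.2.** *Let $g$ be analytic or semialgebraic, and let $\mathcal U\subset\mathbb R^n$ be open. The following are equivalent:*

*(i) The graph of $H$ is closed in $\mathcal U\times\mathbb R^n$.*

*(ii) For every $C^1$ objective, if a sequence is a $(\beta,\beta)$-sequence for all $\beta\in(0,1]$ and its limit lies in $\mathcal U$, then the limit is a KKT point.*

*Proof.* Theorem 3.3 shows that (i) implies (ii). Conversely, let $x^k\to\bar x\in\mathcal U$ be feasible, and let $v^k\in H(x^k)$ converge to $v$. Take $f(x)=-\langle v,x\rangle$, $z^k=G(x^k)$ and the multipliers that represent $v^k$. Then (3) holds with exact feasibility and exact complementarity. By (ii), $v\in H(\bar x)$. ∎

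The sequence in this proof passes every test that accepts feasible points with exact complementarity and a vanishing Lagrangian gradient. Therefore any constraint qualification that turns such a test into the KKT conditions throughout $\mathcal U$ implies (i).

Being a constraint qualification, it also implies Guignard's condition [18, Theorem 6.11]. Under Guignard's condition, (i) is exactly Clarke regularity. In this sense, Guignard's condition together with Clarke regularity is the weakest strict constraint qualification on an open set. In particular, it follows from the Split-CAKKT-regularity of [1] on that set. The last example shows that the implication is strict, and that the gap affects actual algorithms.

**Example 6.3.** Minimize $x_1$ subject to $x_2\ge0$, $1-x_2\ge0$ and
$$p(x):=(x_2-x_1^2)\big((x_2-2x_1^2)^2+x_1^6\big)\big((2x_2-x_1^2)^2+x_1^6\big)\ge0.$$
The last two factors vanish only at the origin. Hence $F$ is the convex body $\{x_1^2\le x_2\le1\}$, and the only B-stationary point is the solution $(-1,1)$.

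The active gradients are linearly independent away from the origin. At the origin, the constraint $x_2\ge0$ generates the normal cone. So Guignard's condition holds everywhere, and Assumption 4.1 is satisfied. By Theorems 4.1 and 4.2, Algorithm 1 with the gradient method converges to $(-1,1)$ from every strictly feasible point, for every kernel of order $1/2$.

Now consider the logarithmic kernel. Substitute $x_1=\mu X$ and $x_2=sx_1^2$. As $\mu\to0$,
$$\frac{B_\mu}\mu+12\log\mu\ \longrightarrow\ X-12\log X-\log\big[s(s-1)(s-2)^2(2s-1)^2\big],$$
uniformly on compact subsets of $(0,\infty)\times(1,2)$. The limit function has compact sublevel sets in this region. Hence $B_\mu$ has local minimizers converging to the origin. They form a Split-CAKKT sequence, so Split-CAKKT-regularity fails there.

Finally, consider the augmented Lagrangian of [1],
$$L_\rho(x)=f(x)+\frac\rho2\,\big\|\Pi_{\mathcal K}\big(\hat\sigma/\rho-G(x)\big)\big\|^2,$$
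where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$ and $\hat\sigma$ is bounded. Put $\rho=\tau^{-23}$, $x_1=-\tau X$ and $x_2=\frac12(1+\tau XS)x_1^2$. Then
$$p(x)=-\big(\tfrac98+o(1)\big)\tau^{12}X^{12}(1+S^2),$$
and the other two constraints contribute nothing for small $\tau$. Thus
$$\frac{L_\rho}\tau\ \longrightarrow\ -X+\frac{81}{128}X^{24}(1+S^2)^2,$$
uniformly on compact subsets of $(0,\infty)\times\mathbb R$. The limit function has a strict minimizer in this region. So $L_\rho$ also has local minimizers converging to the nonstationary origin as $\rho\to\infty$.

## 7 Final remarks

The growth of the kernel's derivative determines which constraint qualification an interior point method needs. The square root is the threshold for the error bound condition. For analytic constraints, the entropy reaches the weakest hypothesis allowed by Theorem 6.2. The mechanism in both cases is that a kernel of order $\beta$ enforces $\sigma\circ z^\beta\to0$, which limits the force that a degenerate constraint can exert along the feasible set.

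Our results are asymptotic and give no iteration bounds. For the entropy, test (13) demands a residual that is exponentially small in the size of the multipliers. It is met automatically by the feasible method of Theorem 4.2, and it is unnecessary under the error bounds of Theorem 5.1. Finding an inner solver that meets it for degenerate equality constraints outside these settings remains open.

## References

[1] R. Andreani, G. Haeser, A. Ramos, D. O. Santos, L. D. Secchin, and A. Serranoni. Strong global convergence properties of algorithms for nonlinear symmetric cone programming. Preprint, version of June 5, 2024.

[2] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Preprint, 2025.

[3] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva. Strict constraint qualifications and sequential optimality conditions for constrained optimization. *Mathematics of Operations Research*, 43:693–717, 2018.

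[4] R. Andreani, J. M. Martínez, and B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM Journal on Optimization*, 20:3533–3554, 2010.

[5] C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17:188–217, 2006.

[6] M. Baes. Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. *Linear Algebra and its Applications*, 422:664–700, 2007.

[7] S. Basu and A. Mohammad-Nezhad. On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565, 2025.

[8] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[9] A. De Marchi and A. Themelis. A penalty barrier framework for nonconvex constrained optimization. arXiv:2406.09901, 2024.

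[10] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.

[11] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[12] G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13:203–210, 1963.

[13] R. Henrion, A. Jourani, and J. Outrata. On the calmness of a class of multifunctions. *SIAM Journal on Optimization*, 13:603–618, 2002.

[14] O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404, 2018.

[15] C. Kanzow and J. Krüger. Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567, 2026.

[16] J. B. Lasserre. On convex optimization without convex representation. *Optimization Letters*, 5:549–556, 2011.

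[17] H. Ramírez and D. Sossa. On the central paths in symmetric cone programming. *Journal of Optimization Theory and Applications*, 172:649–668, 2017.

[18] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[19] X. Q. Yang and Z. Q. Meng. Lagrange multipliers and calmness conditions of order $p$. *Mathematics of Operations Research*, 32:95–101, 2007.
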